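# Few Stable Models Force Near-Stratification: The Optimal Dependency-Graph Hierarchy for Knowledge Bases with Double Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base that is close to being stratified has few stable models, and they can be found quickly. We prove a converse for propositional knowledge bases whose rules may contain both *not* and *not not*, each recorded as a negative edge of the dependency graph. If every such knowledge base with dependency graph $G$ has at most $k$ stable models, then $G$ becomes stratified after the deletion of at most $f(k)$ atoms, for a fixed function $f$. Consequently, the largest hierarchy that can be defined from the dependency graph is fixed-parameter tractable: at level $k$, all stable models of a knowledge base of length $l$ can be found in time $g(k)\,l^{O(1)}$. For normal logic programs, the same characterization holds on every class of graphs that is closed under subdividing negative edges. The functions $f$ and $g$ come from Ramsey arguments and are very large. The proof rests on a structure theorem for directed graphs in which the cycles through prescribed edges can be neither packed nor covered.

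## 1. Introduction

Ben-Eliyahu (1996) arranged knowledge bases in classes $\Omega_1,\Omega_2,\ldots$ by their distance from stratification. The first class consists of the stratified knowledge bases. A member of $\Omega_k$ has at most $k$ stable models, which can be listed in time $k$ times a polynomial. Later work found more generous measures of this distance (Gottlob, Scarcello, & Sideri, 2002; Fichte & Szeider, 2015). These results give sufficient conditions. They leave open whether some quite different feature of the dependency graph could also guarantee few stable models.

We answer this question for knowledge bases with rules of the form

$$C\longleftarrow A_1,\ldots,A_a,\ not\ B_1,\ldots,not\ B_b,\ not\ not\ D_1,\ldots,not\ not\ D_c. \tag{1}$$

For a graph $G$ with positive and negative edges, let $\mu(G)$ be the largest number of stable models of a knowledge base whose dependency graph is $G$. This is the best bound that any analysis of $G$ could give. Let $\delta(G)$ be the least number of atoms whose deletion makes $G$ stratified.

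**Theorem 1.1** *There is a nondecreasing function $f$ such that, for knowledge bases with rules of the form (1), every graph $G$ satisfies*
$$\log_2\mu(G)\ \le\ \delta(G)\ \le\ f(\mu(G)).$$

The first inequality is essentially known. The second is the contribution of this paper.

### 1.1 Stable Models and Double Negation

Double negation is a standard part of answer set programming (Lifschitz, Tang, & Turner, 1999). For instance, $C\longleftarrow not\ not\ C$ expresses a free choice of $C$. It can be eliminated by replacing $not\ not\ D$ with $not\ D'$ and adding the rule $D'\longleftarrow not\ D$. In the dependency graph, this subdivides a negative edge into two.

Admitting double negation therefore amounts to ignoring the parity of the number of negations on a cycle, as stratification itself does. Some assumption of this kind is necessary. A graph made of many disjoint negative loops is far from stratified, yet it allows at most one stable model if double negation is forbidden. Corollary 6.3 states what our theorem says about normal programs.

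### 1.2 Stable Models and Cycle Packing

A graph with $k$ disjoint cycles through negative edges allows $2^k$ stable models. Theorem 1.1 would be immediate if a large value of $\delta$ forced many such cycles, but it does not (Kawarabayashi, Král', Krčál, & Kreutzer, 2013). It forces only many cycles that overlap sparsely, and two cycles that share an atom cannot carry independent truth values through it.

We show that a graph with large $\delta$ and no large packing contains a configuration that we call a *track*. A track is a bundle of parallel paths that is fed back into itself, with many connections between the paths and repeated access to a negation. We then program the track as a machine that can sustain many different states.

$$*\ *\ *$$

Section 2 gives definitions and quoted results. Section 3 proves two elementary bounds. Section 4 proves the structure theorem, and Section 5 turns a track into a knowledge base with many stable models. Section 6 derives the hierarchy. Sections 7 and 8 discuss related work and open problems.

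## 2. Preliminary Definitions

A *knowledge base* $\Pi$ is a finite set of propositional rules of the form (1). It is *normal* if it does not use *not not*. Rule (1) is *about* $C$. A rule with an empty body is a *fact*.

The *reduct* of $\Pi$ with respect to a set of atoms $M$ is obtained in two steps. First delete every rule containing $not\ B$ with $B\in M$ or $not\ not\ D$ with $D\notin M$. Then delete all literals containing *not* from the remaining rules. The set $M$ is a *stable model* if it is the least model of the reduct (Gelfond & Lifschitz, 1988; Lifschitz et al., 1999). Equivalently, $M$ satisfies every rule and every atom of $M$ is derivable in the reduct.

The *dependency graph* of $\Pi$ has the atoms as vertices. Rule (1) contributes a *positive edge* from each $A_i$ to $C$, and a *negative edge* from each $B_i$ and each $D_i$ to $C$. By a *graph* we mean any finite directed graph of this kind, with loops allowed. An edge runs from its *tail* to its *head*. Paths, walks, and cycles are directed, and *disjoint* means vertex-disjoint. A *linkage* is a family of pairwise disjoint paths.

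A cycle is *bad* if it contains a negative edge. Every closed walk through a negative edge contains a bad cycle. A graph, or a knowledge base with that graph, is *stratified* if there is no bad cycle. Thus $\delta(G)$ is the least size of a vertex set meeting all bad cycles. We call $G$ *$k$-thin* if it has no $k$ pairwise disjoint bad cycles.

A stratified knowledge base has exactly one stable model, which is found in linear time by evaluating the strong components in topological order (Apt, Blair, & Walker, 1988; Gelfond & Lifschitz, 1988). Double negation makes no difference here, since negated atoms belong to earlier components.

For an edge $e$ with tail $u$, let $\mathrm{lit}(e)$ be $u$ if $e$ is positive and $not\ not\ u$ if $e$ is negative.

**Lemma 2.1** *Suppose that the dependency graph of $\Pi$ is a subgraph of $G$, and that $\Pi$ has a rule about every vertex of $G$. Then $\Pi$ has at most $\mu(G)$ stable models.*

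**Proof:** For each missing edge $e$, duplicate a rule about its head and add $\mathrm{lit}(e)$ to the body of the duplicate. The dependency graph becomes $G$. Each duplicate is subsumed by its original, so no reduct changes its least model. □

We use the theorems of Menger, Ramsey, and Erdős and Szekeres. We also use the product form of Ramsey's theorem: if the pairs consisting of an $s$-subset of $X$ and an $s$-subset of $Y$ are colored with boundedly many colors, and $X,Y$ are large enough, then the color is constant over some large $X'\subseteq X$ and $Y'\subseteq Y$ (Graham, Rothschild, & Spencer, 1990). Three further results are needed.

**Theorem 2.2** (Kakimura & Kawarabayashi, 2012) *For every $N$ there is $d$ such that, for every directed graph and vertex set $S$, either some $d$ or fewer vertices meet all cycles that meet $S$, or there are $N$ cycles meeting $S$ with no vertex on more than five of them.*

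Kawarabayashi et al. (2013) improved five to two. The theorem applies to bad cycles: subdivide the negative edges and let $S$ be the set of new vertices.

**Theorem 2.3** (Erdős, 1964) *Fix $m,n$ and $\gamma>0$. If $N$ is large enough, every subset of $\{1,\ldots,N\}^{n+1}$ of size at least $\gamma N^{n+1}$ contains a product $B_0\times\cdots\times B_n$ with all $|B_r|=m$.*

**Theorem 2.4** (Chitnis, Cygan, Hajiaghayi, & Marx, 2015) *Given a directed graph $G$, a set of edges, and an integer $d$, one can find at most $d$ vertices meeting all cycles through those edges, or determine that there are none, in time $2^{O(d^3)}|G|^{O(1)}$.*

## 3. Two Elementary Bounds

### 3.1 An Upper Bound That Depends on the Distance from Stratification

For normal programs, the following bound is known from the theory of backdoors (Fichte & Szeider, 2015).

**Proposition 3.1** *Let $\Pi$ have length $l$, and let $U$ meet all bad cycles of its dependency graph. Then $\Pi$ has at most $2^{|U|}$ stable models. Given $U$, they can be found in time $O(2^{|U|}l)$.*

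**Proof:** For $I\subseteq U$, obtain $\Pi^I$ by deleting all rules about atoms of $U$ and adding the atoms of $I$ as facts. No edge of its dependency graph enters $U$, so $\Pi^I$ is stratified.

Let $M$ be a stable model of $\Pi$, and put $I=M\cap U$. Then $M$ satisfies $\Pi^I$. Derivations of the atoms of $M$ remain valid when rules about $U$ are replaced by the new facts. So $M$ is the unique stable model of $\Pi^I$. It suffices to compute these $2^{|U|}$ candidates and test each against $\Pi$. □

### 3.2 A Lower Bound That Depends on the Number of Disjoint Cycles

**Proposition 3.2** *If $G$ has $k$ disjoint bad cycles, then $\mu(G)\ge 2^k$.*

**Proof:** For every edge $e$ of these cycles, with head $v$, take the rule $v\longleftarrow\mathrm{lit}(e)$. Make all other atoms facts. Each cycle can independently be all false or all true. In the latter case, its negative edge supplies a fact in the reduct, from which the whole cycle is derived. Apply Lemma 2.1. □

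## 4. The Structure of Graphs That Are Far from Stratified

Given disjoint paths called *lanes*, a *rung* from lane $i$ to lane $j$ is a path with at least one edge that starts on lane $i$, ends on lane $j$, and has no other vertex on a lane. If $i=j$, its start must precede its end on the lane. A single lane edge counts as a rung.

**Definition 4.1** *A $(q,t)$-track consists of the following.*

1. *Lanes numbered $1,\ldots,3q$.*
2. *A linkage of $q$ paths, called returns. Each leads from the last vertex of a lane to the first vertex of a lane and has no other vertex on a lane.*
3. *A strongly connected directed graph $D$ on $\{1,\ldots,3q\}$, and a pair $(p,p')$ that is an arc of $D$ or satisfies $p=p'$.*
4. *A sequence of $t$ stages. Each stage has a rung from $i$ to $j$ for every arc $(i,j)$ of $D$, and a rung from $p$ to $p'$ that contains a negative edge.*

*The rungs avoid the returns and the ends of the lanes. Rungs of different stages are disjoint, and along each lane their ends appear in the order of their stages.*

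**Theorem 4.2** *For all $k,q,t$ there is $d$ such that every $k$-thin graph $G$ with $\delta(G)\ge d$ contains a $(q,t)$-track.*

Throughout this section, $G$ is $k$-thin. "Sufficiently large" always refers to a threshold that depends only on $k$ and on the numerical parameters in the conclusion.

### 4.1 Linked Sets and Webs

A set $T$ of pairwise disjoint negative edges is *linked* if it has the following property. Whenever $A,B\subseteq T$ and $Z$ is a vertex set with $5|Z|<\min(|A|,|B|)$, there is a path in $G-Z$ from a head of $A$ to a tail of $B$.

**Lemma 4.3** *If $\delta(G)$ is sufficiently large, then $G$ has a linked set of size $N$.*

**Proof:** Theorem 2.2 gives many bad cycles with no vertex on more than five. Since $G$ is $k$-thin, Ramsey's theorem gives many of them that intersect pairwise. Choose a negative edge from each. Each chosen edge shares an end with at most eight others, so we can keep $N$ that are pairwise disjoint.

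A set $Z$ meets at most $5|Z|$ of the cycles. If $5|Z|<\min(|A|,|B|)$, then some edge of $A$ and some edge of $B$ have cycles avoiding $Z$. The union of these cycles is strongly connected. □

Fix a linked set $T$, and call its edges *terminals*. A *web* on a set of terminals consists of two linkages $(Q_e)$ and $(P_e)$ indexed by that set. The path $Q_e$ starts at the head of $e$, and $P_e$ ends at the tail of $e$. The web is *complete* if $Q_e$ meets $P_{e'}$ whenever $e\ne e'$. It is *triangular* if the terminals are ordered so that, for $e\neq e'$, the path $Q_e$ meets $P_{e'}$ exactly when $e<e'$.

**Lemma 4.4** *If $T$ is sufficiently large, there is a complete or triangular web on $N$ terminals.*

**Proof:** Split $T$ into two ordered halves $X,Y$, and let $s$ be large and even. Given two sets of $5s^2$ terminals, Menger's theorem gives $s^2$ disjoint paths from heads of the first to tails of the second. By the Erdős–Szekeres theorem, $s$ of these paths form a *monotone* linkage, that is, one that preserves or reverses the order.

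For each $A\subseteq X$ and $B\subseteq Y$ of size $5s^2$, choose such a linkage from $A$ to $B$. Color $(A,B)$ by the positions of its ends within $A$ and within $B$. Take large $X'\subseteq X$ and $Y'\subseteq Y$ on which the color is constant. Let $X'',Y''$ consist of every $5s^2$-th element of $X',Y'$, leaving a margin of $5s^2$ elements at both ends. Any $s$-subsets of $X''$ and $Y''$ can be padded within $X'$ and $Y'$ so as to occupy the prescribed positions. Hence there is a monotone linkage from every $s$-subset of $X''$ to every $s$-subset of $Y''$.

Choose a monotone linkage $\mathcal L'$ from some $s$-set $B\subseteq Y''$ to some $s$-set $A\subseteq X''$. Then choose a monotone linkage $\mathcal L$ from $A$ to $B$. Their composition is the identity or the reversal of $A$. Together with the terminals, they therefore form at least $s/2$ closed walks. Either all these walks use one path of each linkage, or all use two. In both cases, any path of $\mathcal L$ and any path of $\mathcal L'$ in the same walk are consecutive, with a terminal between them.

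Number the paths of each walk in cyclic order, starting with a path of $\mathcal L$. Two walks can intersect only where a path of $\mathcal L$ meets a path of $\mathcal L'$, and no $k$ walks are pairwise disjoint. Ramsey's theorem gives an $\mathcal L$-position $x$, an $\mathcal L'$-position $y$, and many walks such that, for any two, path $x$ of one meets path $y$ of the other.

From each of these walks take the terminal between positions $x$ and $y$, making the same choice in all walks. With their two adjacent paths, these terminals form a web in which $Q_e$ meets $P_{e'}$ or $Q_{e'}$ meets $P_e$ whenever $e\ne e'$. Another application of Ramsey's theorem makes the web complete or triangular. □

The next lemma is the deferred acceptance procedure of Gale and Shapley (1962), applied to paths.

**Lemma 4.5** *Let $(Q_j)$ and $(P_i)$ be linkages and let $w\ge1$ be an integer. There are initial segments $Q'_j$ of the $Q_j$ and final segments $P'_i$ of the $P_i$ such that each segment meets at most $w$ segments of the other family, and any segment that meets fewer than $w$ is the whole path.*

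**Proof:** Begin with every $Q'_j$ empty and every $P'_i=P_i$. While some $Q'_j\neq Q_j$ meets fewer than $w$ segments, extend it by one vertex. If some $P'_i$ now meets $w+1$ segments, remove its initial vertices one at a time until it meets exactly $w$.

A vertex lies on at most one path of each linkage, so adding or removing it changes any count by at most one. Once a $P'_i$ has been shortened, it meets exactly $w$ segments after every later round. The procedure stops because the $Q'_j$ only grow. □

Suppose that the two linkages have equal size and that every $Q_j$ meets every $P_i$. With $w=1$, the intersecting segments form a perfect matching, since an unmatched $Q'_j$ and an unmatched $P'_i$ would both be whole. Follow each $Q'_j$ to its first vertex on its partner, and then follow the partner to its end. The resulting paths are disjoint. We call this *splicing* $(Q_j)$ into $(P_i)$.

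### 4.2 Chains

A *chain* of length $n$ consists of disjoint nonempty sets of terminals $B_0,\ldots,B_n$, called *blocks*, together with paths $R(e,e')$. There is one such path from the head of $e$ to the tail of $e'$ for every $e\in B_{r-1}$, $e'\in B_r$, and $1\le r\le n$. Writing $H_r$ for the union of the paths from $B_{r-1}$ to $B_r$, we require:

- **(C1)** $H_r$ and $H_s$ are disjoint when $|r-s|\ge2$.
- **(C2)** For each $r$ and each vertex $v$ of $H_r$, there are $e_v\in B_{r-1}$ and $e'_v\in B_r$ such that every path $R(e,e')$ of $H_r$ through $v$ has $e=e_v$ or $e'=e'_v$.

We call $e_v$ and $e'_v$ the *owners* of $v$ in $H_r$. An *$(m,n)$-chain* is a chain of length $n$ whose blocks have size $m$. Shrinking the blocks of a chain to nonempty subsets gives another chain.

Chains arise from webs as follows. Suppose that we have blocks, initial segments $Q'_e$, and final segments $P'_{e'}$ such that

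$$\text{for } e\in B_r,\ e'\in B_s,\ r\neq s:\qquad Q'_e \text{ meets } P'_{e'}\iff s=r+1. \tag{2}$$

Here the segments $Q'_e$ for $e\in B_n$ and $P'_{e'}$ for $e'\in B_0$ may be taken empty. Choose $R(e,e')$ inside $Q'_e\cup P'_{e'}$. Then (C1) follows from (2), and (C2) holds because both families are linkages.

**Lemma 4.6** *If there is a sufficiently large triangular web, then there is an $(m,n)$-chain or a complete web on $N$ terminals.*

**Proof:** Identify the terminals with integers. For $j<i$, let $a(j,i)$ be the first vertex of $Q_j$ on $P_i$. By Ramsey's theorem, we may assume that the order of $a(j,i)$ and $a(j,i')$ on $Q_j$ is the same for all $j<i<i'$.

**Case 1:** $a(j,i)$ comes first. Choose blocks $B_0<\cdots<B_n$ of size $m$. For $j\in B_{r-1}$, stop $Q_j$ at $a(j,\max B_r)$. Keep the paths $P_i$ whole. Then (2) holds.

**Case 2:** $a(j,i')$ comes first. For $j<h$, let $Q_j^h$ be the initial segment of $Q_j$ ending at $a(j,h)$. It meets every $P_i$ with $i\ge h$ and no $P_i$ with $j<i<h$. For $j<h<i$, let $\lambda_i(j,h)$ be the last vertex of $P_i$ on $Q_j^h$. Write $\prec$ for the order along $P_i$.

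By Ramsey's theorem, we may assume that each of the following comparisons has a constant outcome:

- (i) $\lambda_i(j,h)$ against $\lambda_i(j',h')$, for $j<h<j'<h'<i$;
- (ii) $\lambda_i(j,h)$ against $\lambda_i(j',h)$, for $j<j'<h<i$.

Ties are impossible, since $Q_j$ and $Q_{j'}$ are disjoint.

**Case 2a:** In (i), $\lambda_i(j,h)\prec\lambda_i(j',h')$. Choose $B_0<h_1<B_1<\cdots<h_n<B_n$. For $j\in B_{r-1}$, put $Q'_j=Q_j^{h_r}$. For $i\in B_r$, start $P'_i$ at the earliest of the vertices $\lambda_i(j,h_r)$ with $j\in B_{r-1}$. This segment meets every $Q'_j$ from $B_{r-1}$. It misses those from earlier blocks by (i), and those from blocks after $B_r$ by triangularity. So (2) holds.

**Case 2b:** In (i), $\lambda_i(j',h')\prec\lambda_i(j,h)$. Choose $J<E<h<x<h'<I$, where the sets $J,E,I$ have size $N$. We claim that some $g\in\{h,h'\}$ satisfies

$$\lambda_i(e,h')\prec\lambda_i(j,g)\qquad\text{for all } j\in J,\ e\in E,\ i\in I. \tag{3}$$

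If the smaller index gives the later vertex in (ii), take $g=h'$. Otherwise, $\lambda_i(e,h')\prec\lambda_i(x,h')\prec\lambda_i(j,h)$, and we take $g=h$.

Splice $(Q_e^{h'})_{e\in E}$ into $(P_i)_{i\in I}$. This gives a linkage starting at the heads of $E$. By (3), the new path that ends along $P_i$ contains $\lambda_i(j,g)$ for every $j\in J$.

Next splice $(Q_j)_{j\in J}$ into $(P_e)_{e\in E}$. This gives a linkage ending at the tails of $E$. The segment $Q_j^g$ misses every $P_e$ with $e\in E$. So the new path that begins along $Q_j$ contains $Q_j^g$, and hence contains $\lambda_i(j,g)$ for every $i\in I$.

The two new linkages form a complete web on $E$. □

### 4.3 From a Complete Web to a Chain

We need a fact about dense, almost regular directed graphs, in which loops are allowed. A path is *induced* if its vertices span no arcs other than its own.

**Lemma 4.7** *For all $k,h\ge2$ there is an integer $L$ with the following property. Let $X$ be a directed graph on $Ld$ vertices, where $d$ is a positive integer. Suppose that all in-degrees and out-degrees are at most $(1+1/L)d$, and that all but at most $2d$ vertices have out-degree at least $(1-1/L)d$. Then $X$ has an induced path on $h$ vertices, or $k$ disjoint cycles with no arcs between different cycles.*

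**Proof:** Put $c=4kh+2$, $C=2c+6$, and $\varepsilon=1/(16(h+1))$. Choose an integer $K\ge 8hC/\varepsilon$, and then $L\ge 8chK^K/\varepsilon$. Suppose that neither conclusion holds.

*Step 1: $X$ is almost acyclic.* A shortest cycle in an induced subgraph has no chord, so it has at most $h$ vertices. Repeatedly remove a shortest cycle together with all its in-neighbors and out-neighbors. Each round removes at most $4hd$ vertices, and there are fewer than $k$ rounds. Also remove the vertices of out-degree below $(1-1/L)d$ in $X$. The set $Z$ of removed vertices has size at most $cd$, and $X-Z$ is acyclic.

Order $X-Z$ topologically. The *length* of one of its arcs is the difference between the positions of its ends.

Let $U$ be an initial segment of the order. At most $2cd^2$ arcs enter $U$, since they all come from $Z$. The number of arcs leaving $U$ exceeds the number entering it by
$$\sum_{v\notin U}\bigl(\mathrm{indeg}(v)-\mathrm{outdeg}(v)\bigr)\le Ld\cdot\frac{2d}{L}+2d\cdot 2d=6d^2 .$$
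So at most $Cd^2$ arcs leave $U$. Summing over $U$, the total length of all arcs of $X-Z$ is at most $CLd^3$.

*Step 2: a stretch with few long arcs.* For some $\lambda\in\{d,Kd,\ldots,K^{K-1}d\}$, the arcs with length in $(\lambda,K\lambda]$ have total length at most $CLd^3/K$. Hence at most $2CLd^3/(K\lambda)$ arcs are longer than $\lambda$. Call an arc *long* if it is longer than $\lambda$ or ends in $Z$, and *short* otherwise. At most $2cd^2$ arcs end in $Z$.

The order contains at least $Ld/(2h\lambda)$ disjoint intervals of $h\lambda$ vertices. For one of them, the number of long arcs starting in it is at most
$$\Bigl(\frac{2CLd^3}{K\lambda}+2cd^2\Bigr)\frac{2h\lambda}{Ld}\le\Bigl(\frac{4hC}{K}+\frac{4chK^K}{L}\Bigr)d^2\le\varepsilon d^2.$$
Divide this interval into consecutive windows $W_1,\ldots,W_h$ of $\lambda$ vertices. For $r<h$, a short arc starting in $W_r$ ends in $W_r\cup W_{r+1}$.

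Let the *cost* of a vertex in the interval be the number of long arcs starting at it. The set $F_0$ of vertices of cost above $d/4$ has size at most $4\varepsilon d$. Every other vertex of the interval has at least $d/2$ short outgoing arcs.

*Step 3: a path through the windows.* Start at a vertex of $W_1$ of cost at most $\varepsilon d$. We extend the path in $h-1$ rounds, avoiding $F_0$ and adding cost at most $4\varepsilon d$ per round.

At the beginning of round $r$, the path ends at its first vertex $u$ in $W_r$. Let $F$ consist of $F_0$ and the heads of all long arcs starting on the path so far. Then $|F|\le4\varepsilon(h+1)d=d/4$.

Even if fewer than $d/4$ further vertices are forbidden, we can walk from $u$ to $W_{r+1}$ along short arcs without entering $F$ or a forbidden vertex. By Menger's theorem, there are at least $d/4$ such paths that are disjoint apart from $u$, each stopping on reaching $W_{r+1}$. The new vertices of one of them have total cost at most $4\varepsilon d$. Append that path.

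In the final path, no arc joins a vertex of $W_r$ to a vertex of $W_s$ with $s\ge r+2$. Indeed, such an arc would be long, and its head would have been in $F$ when it was chosen. Take a shortest path from the first vertex to the last, using only vertices of the final path. It visits all $h$ windows, and it is induced because $X-Z$ is acyclic. This is a contradiction. □

**Lemma 4.8** *If there is a sufficiently large complete web, then there is an $(m,n)$-chain.*

**Proof:** We may assume $k\ge 2$. Take $L$ from Lemma 4.7 with $h=n+1$. Let the web have $N$ terminals, where we may assume that $L$ divides $N$. Apply Lemma 4.5 with $w=N/L$. Let $X$ be the directed graph on the terminals with an arc from $j$ to $i$ when $Q'_j$ meets $P'_i$.

All degrees in $X$ are at most $w$. If some out-degree is below $w$, then some vertex $i$ has in-degree below $w$, and $P'_i=P_i$. Every $j\ne i$ of out-degree below $w$ has $Q'_j=Q_j$, and therefore has an arc to $i$. It follows that at most $w$ vertices have out-degree below $w$.

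A cycle of $X$ gives a closed walk of $G$ through its terminals that uses only their segments. Disjoint cycles with no arcs between them give disjoint walks. Since $G$ is $k$-thin, $X$ does not have $k$ such cycles.

Choose a uniformly random set of $Ld$ vertices of $X$, where $d$ is large in terms of $L$ and $N$ is large in terms of $d$. By the Chernoff bound for sampling without replacement, the induced subgraph satisfies the hypotheses of Lemma 4.7 with probability at least $1/2$. It then contains an induced path on $n+1$ vertices.

By double counting, at least a fraction $1/\bigl(2\binom{Ld}{n+1}\bigr)$ of all $(n+1)$-sets span an induced path. This fraction does not depend on $N$. Theorem 2.3 gives sets $B_0,\ldots,B_n$ of size $m$ such that every member of $B_0\times\cdots\times B_n$ is an induced path in that order. These sets are disjoint and satisfy (2). □

### 4.4 Closing a Chain

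For an interval $I=[a,b]$ of indices of a chain, let $\Gamma_I$ be the union of $H_a,\ldots,H_b$ and the terminals in $B_a,\ldots,B_{b-1}$. The definition of a chain gives:

- **(C3)** If $s\ge r+2$, every vertex of $H_r$ reaches every vertex of $H_s$ by a walk in $\Gamma_{[r,s]}$ that uses a terminal.

**Lemma 4.9** *Let $m>14k\rho$. If $n$ is sufficiently large in terms of $k,\rho,\ell$, then every $(m,n)$-chain has an interval $I=[a,b]\subseteq[3,n-3]$ with $b-a=\ell$ such that:*

1. *$\Gamma_I$ has no bad cycle;*
2. *there are $\rho$ disjoint paths from heads of $B_{b+1}$ to tails of $B_{a-2}$ that avoid $\Gamma_I$.*

**Proof:** For $I=[a,b]$, write $\hat I=[a-1,b+1]$. Choose $k+4k\rho$ intervals $I\subseteq[3,n-3]$ with $b-a=\ell$ whose enlargements $\hat I$ are at distance at least two from one another. The graphs $\Gamma_{\hat I}$ are disjoint. Discard the intervals that violate condition 1. There are fewer than $k$ of these.

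Suppose that all remaining intervals violate condition 2. For each of them, Menger's theorem gives a set $Z_I$ of fewer than $\rho$ vertices such that every path from a head of $B_{b+1}$ to a tail of $B_{a-2}$ meets $\Gamma_I$ or $Z_I$.

Each $Z_I$ meets fewer than $\rho$ of the graphs $\Gamma_{\hat J}$. A directed graph with out-degrees below $\rho$ can be properly colored with $2\rho$ colors, ignoring loops. We can therefore select intervals $I_1<\cdots<I_{2k}$ such that $Z_I$ avoids $\Gamma_{\hat J}$ for distinct selected $I,J$. Let $Z$ be the union of their sets $Z_I$.

For every selected $I$, every $v\in Z_I$, and every $r\notin\hat I$ with $v\in H_r$, remove the owners of $v$ in $H_r$ from their blocks. Each block loses at most $2|Z|$ terminals and so keeps more than $5|Z|$. Use primes for the resulting chain. For every selected $I$, we have $\Gamma'_I=\Gamma_I$, and $H'_r$ avoids $Z_I$ whenever $r\notin\hat I$.

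Since $T$ is linked, there is a path $R$ avoiding $Z$ from a head of $B'_{n-1}$ to a tail of $B'_1$. List, in order, the vertices of $R$ that lie on the new chain. The *level* of such a vertex is the least $r$ for which it lies in $H'_r$. The first level is at least $n-1$, and the last is $1$.

We claim that the levels never jump downward over a selected $\hat I=[a-1,b+1]$. Suppose that consecutive listed vertices $x,y$ have levels at least $b+2$ and at most $a-2$, respectively. Walk from a head of $B'_{b+1}$ to $x$ within $\Gamma'_{[b+2,n]}$. Follow $R$ to $y$, and continue to a tail of $B'_{a-2}$ within $\Gamma'_{[1,a-2]}$. This walk avoids both $\Gamma_I$ and $Z_I$, which is impossible.

For $1\le i\le k$, let $x_i$ be the last listed vertex of level at least $\min\hat I_{2i}$. Let $y_i$ be the first listed vertex after $x_i$ of level at most $\max\hat I_{2i-1}$. By the claim, their levels lie in $\hat I_{2i}$ and $\hat I_{2i-1}$, respectively. Let $J_i$ be the smallest interval containing these two intervals. All listed vertices of the subpath $R_i$ from $x_i$ to $y_i$ lie in $\Gamma'_{J_i}$. By (C3), a walk in $\Gamma'_{J_i}$ completes $R_i$ to a closed walk through a terminal.

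The graphs $\Gamma'_{J_i}$ are disjoint, and $R_i$ avoids $\Gamma'_{J_j}$ for $j\ne i$. In particular, no $R_i$ contains an end of another, so these subpaths of $R$ are disjoint. We obtain $k$ disjoint bad cycles, a contradiction. □

**Proof of Theorem 4.2:** Put $\rho=3q$, take $m>14k\rho$, and let $\ell$ be large in terms of $q$ and $t$. Lemmas 4.3, 4.4, 4.6, and 4.8 give a long chain with blocks of size $m$. Let $I=[a,b]$ be as in Lemma 4.9. Since $\Gamma_I$ has no bad cycle, (C3) implies:

$$\text{no path in }\Gamma_I\text{ leads from }H_s\text{ to }H_r\text{ when } a\le r\le s-2\le b-2. \tag{4}$$

*Lanes.* Let $Z$ have fewer than $m/2$ vertices. Removing their owners leaves every block nonempty, so $Z$ does not separate the heads of $B_{a-1}$ from the tails of $B_b$ in $\Gamma_I$. There are therefore $3q$ disjoint paths in $\Gamma_I$ from the former to the latter. By (C1), each meets every $H_r$ with $r\in I$.

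On each path, take as a lane the part from its first vertex in $H_{a+2}$ to its last vertex in $H_{b-2}$. Call the parts up to the start of the lane and from its end the *entry* and the *exit*. By (4), the lanes avoid $H_a$ and $H_b$. Also by (4), the entries and exits avoid $\Gamma_{[a+4,b-4]}$.

*Returns.* Let $O$ be the union of the entries, the exits, $H_{a-1}$, $H_{b+1}$, the $3q$ paths of Lemma 4.9, and the terminals in $B_{a-2}\cup B_{a-1}\cup B_b\cup B_{b+1}$. This graph meets the lanes only at their ends, and it avoids $\Gamma_{[a+4,b-4]}$.

Let $|Z|<q$. Discard each entry, exit, and path of Lemma 4.9 that meets $Z$. Also discard those attached to a terminal that owns a vertex of $Z$ in $H_{a-1}$ or $H_{b+1}$. This removes at most $2|Z|$ entries, $2|Z|$ exits, and $3|Z|$ of the other paths, so one of each kind survives. They can be joined through $H_{b+1}$ and $H_{a-1}$ to form a walk in $O-Z$ from the end of a lane to the start of a lane. Menger's theorem now gives $q$ returns in $O$.

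*Stages.* Consider the graphs $\Gamma_{[r,r+2]}$ for $r=a+4,a+8,\ldots$ with $r+2\le b-4$. They are disjoint, and by (4) every lane visits them in order.

In each of them, (C3) gives a walk through a negative edge from any lane to any lane. Cut these walks at their vertices on lanes. A piece between distinct lanes contains a rung, so the rungs define a strongly connected directed graph on the lanes.

A piece containing a negative edge can be shortened to a path that still contains this edge, because there is no bad cycle in $\Gamma_I$. For the same reason, the path points forward if both its ends are on one lane. It is therefore a rung, say from $p$ to $p'$.

The number of possibilities for the directed graph and the pair $(p,p')$ is bounded in terms of $q$. For large $\ell$, one possibility occurs $t$ times, and these occurrences are the stages. □

## 5. Computing on a Track

We first describe a program for a row of bits in which only the last bit can be negated. We then run it on a track and translate the result into rules.

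### 5.1 A Program That Regenerates Its Input

A *row program* acts on bits $x_1,\ldots,x_k$. Its instructions are
$$x_i:=x_i\wedge x_j\quad\text{and}\quad x_i:=x_i\vee x_j\qquad(|i-j|=1),$$
and $x_k:=\neg x_k$.

A stable model may not support itself through positive feedback. To keep track of this, we call a value in a run *safe* according to the following rules:

- The value $0$ and the result of a negation are safe.
- Copies, conjunctions, and disjunctions of safe values are safe.
- A disjunction with a safe $1$ is safe.

An input equal to $1$ is not assumed to be safe.

**Lemma 5.1** *There is a row program that, for every $0\le s\le k$, maps $1^s0^{k-s}$ to itself with all outputs safe.*

**Proof:** The *height* of a row is the largest $i$ with $x_i=1$, or $0$ if there is none. We construct programs $N_i$, involving only $x_i,\ldots,x_k$, with two properties:

1. If the height is at most $i$, then $N_i$ negates $x_i$ and leaves $x_{i+1},\ldots,x_k$ equal to $0$.
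2. If the height exceeds $i$, then $N_i$ preserves the height.

Let $N_k$ be $x_k:=\neg x_k$. For $i<k$, write $y=x_i$ and $z=x_{i+1}$. The program $N_i$ consists of the instructions in the first column of Table 1.

| Instructions | from $00$ | from $10$ | from $01$ or $11$ |
|---|---|---|---|
| $y:=y\vee z$ | 00 | 10 | 11 |
| $N_{i+1};\ z:=z\wedge y$ | 00 | 11 | 10 |
| $N_{i+1};\ y:=y\wedge z$ | 01 | 00 | 11 |
| $N_{i+1};\ z:=z\vee y$ | 00 | 01 | 11 |
| $N_{i+1};\ y:=y\vee z$ | 11 | 00 | 10 |
| $N_{i+1};\ z:=z\wedge y$ | 10 | 00 | 11 |

Table 1: The program $N_i$ and the successive values of $yz$ when $x_{i+2}=\cdots=x_k=0$

If the height is at least $i+2$, every line preserves it. Otherwise, each call to $N_{i+1}$ simply negates $z$, and the table verifies both properties.

The required program runs $N_1,N_1,N_2,N_2,\ldots,N_k,N_k$. It then performs $x_i:=x_i\vee x_{i+1}$ for $i=k-1,\ldots,1$. Each pair $N_i,N_i$ preserves the height, so the final sweep produces $1^s0^{k-s}$.

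If $s=0$, all outputs are $0$ and hence safe. If $s>0$, then $x_s,\ldots,x_k$ are all $0$ after the first of the two top-level runs of $N_s$. From then until the sweep, only these bits are involved, so they remain safe. In particular, $x_s$ ends as a safe $1$, and the sweep makes $x_{s-1},\ldots,x_1$ safe. □

### 5.2 Running the Program on the Lanes

Regard the lanes of a track as Boolean registers $r_1,\ldots,r_{3q}$. A *register program* may use
$$r_j:=r_i,\qquad r_j:=r_j\wedge r_i,\qquad r_j:=r_j\vee r_i$$
for each arc $(i,j)$ of $D$, and also $r_{p'}:=\neg r_p$. A return sends the final content of one register to the initial content of a register. We call a value that matters a *token*, and a register without a token *free*.

**Lemma 5.2** *For every $k$ there is $q$ with the following property. For every choice of $D$, $(p,p')$, and $q$ returns, there are a register program and a selection of returns such that the initial tokens occupy exactly the registers fed by the selected returns. Apart from copying, the register program performs just the instructions of Lemma 5.1, on tokens $x_1,\ldots,x_k$. Moreover, one of the following holds.*

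*(a) There are no other initial tokens, and each final $x_i$ is returned to the initial place of $x_i$.*

*(b) There are further tokens $y_1,\ldots,y_k$, which are only moved. Each final $x_i$ is returned to the initial place of $y_i$, and each final $y_i$ to the initial place of $x_i$.*

**Proof:** *Basic operations.* Copying moves a token along an arc to a free register. A token can also be moved against an arc, with all other tokens ending where they began. To see this, take a cycle of $D$ through the arc, and put dummy tokens on all its free registers except the intended destination. With one free register, exactly one move along the cycle is possible. This move permutes a finite set of configurations, so its inverse is one of its powers.

We may therefore work in the connected undirected graph underlying $D$. A token can be moved or duplicated to an adjacent free register. Two adjacent tokens can be merged by $\wedge$ or $\vee$, with the result on either register. Any set of tokens can be moved onto any set of registers of the same size, in some order: fill or empty a leaf of a spanning tree, as required, and continue with the rest of the tree.

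*Homes.* Put $h=4k^2$, and let $q\ge h$ be large. We choose an ordered set of $h$ registers, called *homes*, different from $p$ and $p'$.

If some register $c$ has at least $h+3$ neighbors, fix a shortest path from $c$ to $\{p,p'\}$. Choose the homes among the neighbors of $c$ off this path. Otherwise, since $q$ is large, there is a path $v_0,\ldots,v_{2h}$ that meets $\{p,p'\}$ exactly in $v_0$. Take the homes $v_{2h},v_{2h-2},\ldots,v_2$, in this order.

In either case, tokens placed on homes behave as a row. A duplicate of a token can be brought to the preceding or following token and merged with it. The last token can be brought to $p$, negated, and brought back. The tokens can also be shifted, in order, to any other set of homes of the same size.

*Closing the loop.* Take $h$ returns. Fix one sequence of moves from the homes to the registers where these returns start, and another from the registers that they feed to the homes. Following the first sequence, then a return, then the second sequence defines a permutation $\pi$ of the homes. By the Erdős–Szekeres theorem, $\pi$ is monotone on a set $E$ of $2k$ homes. If it is increasing there, shrink $E$ to size $k$.

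Select the returns used by the tokens from $E$. The register program moves the incoming tokens to $\pi(E)$ and shifts them in order to $E$. It runs Lemma 5.1 on the last $k$ tokens, and then moves all tokens to their returns.

If $\pi$ is increasing on $E$, we have (a). If it is decreasing, name the tokens on $E$ in the order $y_k,\ldots,y_1,x_1,\ldots,x_k$. This gives (b). □

### 5.3 The Knowledge Base

**Proposition 5.3** *For every $k$ there are $q,t$ such that every graph $G$ containing a $(q,t)$-track has $\mu(G)\ge k+1$.*

**Proof:** Take $q$ from Lemma 5.2. There are finitely many choices of $D$, $(p,p')$, and the pattern of returns. Let $t$ bound the lengths of the corresponding register programs.

Assign successive instructions to successive stages, and select for each instruction the rung that it needs. Keep the lanes, the selected rungs, and the selected returns. Every kept edge $e$ carries the literal $\mathrm{lit}(e)$, with one exception. On a rung used for negation, one negative edge, with tail $u$, carries $not\ u$ instead.

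Let $v$ be the last vertex of a selected rung. Let $\alpha$ and $\beta$ be the literals on the lane edge and the rung edge entering $v$. The rules about $v$ are:

- $v\longleftarrow\beta$, for a copy or a negation;
- $v\longleftarrow\alpha,\beta$, for a conjunction;
- $v\longleftarrow\alpha$ and $v\longleftarrow\beta$, for a disjunction.

Every other vertex $v$ has at most one kept incoming edge. If it has one, carrying $\alpha$, take the rule $v\longleftarrow\alpha$. If it has none, make $v$ a fact. Call the resulting knowledge base $\Pi$.

Without the edges entering the first vertices of the lanes, the kept graph is acyclic, because the stages are ordered and each contributes at most one rung. Truth values for these first vertices thus determine all other truth values. The values along the lanes are those of the register program.

Fix $0\le s\le k$. Give the initial tokens $x_1,\ldots,x_k$ the values $1^s0^{k-s}$. In case (b), give $y_i$ the same value as $x_i$. The other lanes start with facts, whose values do not affect the tokens. By Lemmas 5.1 and 5.2, the returns deliver exactly the initial values. The resulting set $M_s$ of true atoms therefore satisfies $\Pi$.

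We check that every atom of $M_s$ is derivable in the reduct. Derivability of a true atom passes along an edge carrying $\mathrm{lit}(e)$. A negation with result $1$ contributes a fact to the reduct. It follows, by induction over the rules defining safety, that an atom holding a safe $1$ is derivable.

All final values of the $x_i$ are safe. In case (a), the returns then make all true initial tokens derivable. In case (b), they make the true initial $y_i$ derivable. These are copied through the track and returned to the initial $x_i$, which are therefore derivable when true. So every true first vertex of a lane is derivable. The remaining atoms of $M_s$ follow by induction along the acyclic order.

Thus $M_0,\ldots,M_k$ are distinct stable models of $\Pi$. Apply Lemma 2.1. □

**Proof of Theorem 1.1:** The first inequality is Proposition 3.1. Given $k\ge1$, take $q,t$ from Proposition 5.3. Let $f(k)$ be at least the corresponding $d$ of Theorem 4.2, chosen so that $f$ is nondecreasing. If $\delta(G)>f(k)$, then $G$ has $k$ disjoint bad cycles or a $(q,t)$-track. In both cases $\mu(G)\ge k+1$, by Propositions 3.2 and 5.3. □

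## 6. The Optimal Hierarchy

**Definition 6.1** *A knowledge base with dependency graph $G$ belongs to $\Lambda_k$ if $\mu(G)\le k$.*

**Theorem 6.2** *For knowledge bases with rules of the form (1), the following hold.*

1. *$\Lambda_1$ is the class of stratified knowledge bases, and every knowledge base belongs to some $\Lambda_k$.*
2. *Suppose that membership in a class depends only on the dependency graph, and that all its members have at most $k$ stable models. Then the class is contained in $\Lambda_k$.*
3. *There are a function $g$ and an algorithm, which is not given $k$, that lists all stable models of any $\Pi\in\Lambda_k$ of length $l$ in time $g(k)\,l^{O(1)}$. The algorithm also finds a number $j\le2^{f(k)}$ with $\Pi\in\Lambda_j$.*

**Proof:** Part 1 follows from Propositions 3.1 and 3.2, and part 2 from the definition of $\mu$.

For part 3, run the algorithm of Theorem 2.4 on the negative edges for $d=0,1,2,\ldots$ until it finds a set $U$. By Theorem 1.1, this happens with $d\le f(k)$. List the stable models by Proposition 3.1, and output $j=2^{|U|}$. □

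**Corollary 6.3** *Let $\mathcal G$ be a class of graphs closed under replacing a negative edge by a path of two negative edges. The normal knowledge bases with dependency graphs in $\mathcal G$ have a bounded number of stable models iff $\delta$ is bounded on $\mathcal G$.*

**Proof:** One direction is Proposition 3.1. For the other, suppose that $\delta$ is unbounded on $\mathcal G$. The proof of Theorem 1.1 gives knowledge bases with graphs in $\mathcal G$ and arbitrarily many stable models. In each of them, a negative edge carries only one kind of literal.

For each edge $e$ carrying $not\ not\ u$, introduce an atom $u_e$ and the rule $u_e\longleftarrow not\ u$, and replace the literal by $not\ u_e$. The new knowledge base is normal, and its graph is in $\mathcal G$. Each old stable model $M$ extends to the stable model $M\cup\{u_e: u\notin M\}$. □

**Example 6.4** Every member of Ben-Eliyahu's $\Omega_k$ belongs to $\Lambda_k$. In each strong component, take either the atoms negated within the component or the heads of the rules that negate them, whichever set is smaller. The union $U$ meets all bad cycles, and the definition of $\Omega_k$ gives $2^{|U|}\le k$. Conversely, the rules $a_i\longleftarrow not\ a_{i+1}$, with indices modulo $n$, form a member of $\Lambda_2$ whose level in the original hierarchy is $2^n$.

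## 7. Related Work

Upper bounds on the number of stable models have been obtained from the strong components (Ben-Eliyahu, 1996), from feedback sets and backdoors (Gottlob et al., 2002; Fichte & Szeider, 2015), and from even cycles (Lin & Zhao, 2004; Trinh, Benhamou, Soliman, & Fages, 2025). The parameter $\delta$ and the algorithm in Theorem 6.2 come from the work on backdoors. What is new is the proof that this algorithm is fixed-parameter tractable in $\mu$. The bounds based on even cycles use parity, so they do not conflict with Theorem 1.1. Papadimitriou and Yannakakis (1997) also quantify over all programs with a given structure, but they characterize the existence of models rather than their number.

There is a parallel theory for fixed points of Boolean networks. Feedback sets give upper bounds and disjoint cycles give lower bounds (Aracena, 2008; Aracena, Richard, & Salinas, 2017). When every cycle counts, the two are tied together by the theorem of Reed, Robertson, Seymour, and Thomas (1996). Under stable model semantics, cycles of positive edges create no choices, and the corresponding packing theorem is false. The closest graph-theoretic results are the packings with bounded overlap of Kakimura and Kawarabayashi (2012) and Kawarabayashi et al. (2013). Theorem 4.2 starts from these and identifies a configuration that must occur when the overlap cannot be removed.

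Several steps use known ideas. The Ramsey argument for monotone linkages in Lemma 4.4 follows Reed et al. (1996). Lemma 4.5 adapts Gale and Shapley (1962), and splicing is closely related to the linkage theorem of Pym (1969). The reversal of a move by rotating a cycle is familiar from multi-agent path finding (Ardizzoni, Saccani, Consolini, & Locatelli, 2022).

## 8. Conclusion

For knowledge bases with double negation, a class of dependency graphs guarantees boundedly many stable models exactly when its members are within bounded distance of stratification. The principle behind Ben-Eliyahu's hierarchy is therefore complete in this setting, up to a change of parameter.

Three questions remain open. First, our function $f$ is enormous, and we do not know its true order of growth. Second, Theorem 6.2 approximates the least level of a knowledge base but does not compute it. Third, we have not characterized the graphs that force few stable models for normal programs when parity is taken into account. The packing theorem for even cycles of Gorsky, Kawarabayashi, Kreutzer, and Wiederrecht (2024) is a natural starting point, but the rerouting in Section 4 does not preserve parity.

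## References

Apt, K., Blair, H., & Walker, A. (1988). Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*, pp. 89–148. Morgan Kaufmann.

Aracena, J. (2008). Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology*, *70*, 1398–1409.

Aracena, J., Richard, A., & Salinas, L. (2017). Number of fixed points and disjoint cycles in monotone Boolean networks. *SIAM Journal on Discrete Mathematics*, *31*, 1702–1725.

Ardizzoni, S., Saccani, I., Consolini, L., & Locatelli, M. (2022). Multi-agent path finding on strongly connected digraphs. In *Proceedings of the 61st IEEE Conference on Decision and Control*.

Ben-Eliyahu, R. (1996). A hierarchy of tractable subsets for computing stable models. *Journal of Artificial Intelligence Research*, *5*, 27–52.

Chitnis, R., Cygan, M., Hajiaghayi, M., & Marx, D. (2015). Directed subset feedback vertex set is fixed-parameter tractable. *ACM Transactions on Algorithms*, *11*(4), article 28.

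Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, *2*, 183–190.

Fichte, J. K., & Szeider, S. (2015). Backdoors to tractable answer set programming. *Artificial Intelligence*, *220*, 64–103.

Gale, D., & Shapley, L. S. (1962). College admissions and the stability of marriage. *American Mathematical Monthly*, *69*, 9–15.

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. In *Proceedings of the 5th International Conference on Logic Programming*, pp. 1070–1080.

Gorsky, M., Kawarabayashi, K., Kreutzer, S., & Wiederrecht, S. (2024). Packing even directed circuits quarter-integrally. In *Proceedings of STOC 2024*. arXiv:2311.16816.

Gottlob, G., Scarcello, F., & Sideri, M. (2002). Fixed-parameter complexity in AI and nonmonotonic reasoning. *Artificial Intelligence*, *138*, 55–86.

Graham, R. L., Rothschild, B. L., & Spencer, J. H. (1990). *Ramsey Theory* (2nd edition). Wiley.

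Kakimura, N., & Kawarabayashi, K. (2012). Packing directed circuits through prescribed vertices bounded fractionally. *SIAM Journal on Discrete Mathematics*, *26*, 1121–1133.

Kawarabayashi, K., Král', D., Krčál, M., & Kreutzer, S. (2013). Packing directed cycles through a specified vertex set. In *Proceedings of SODA 2013*, pp. 365–377.

Lifschitz, V., Tang, L. R., & Turner, H. (1999). Nested expressions in logic programs. *Annals of Mathematics and Artificial Intelligence*, *25*, 369–389.

Lin, F., & Zhao, X. (2004). On odd and even cycles in normal logic programs. In *Proceedings of AAAI-04*, pp. 80–85.

Papadimitriou, C. H., & Yannakakis, M. (1997). Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences*, *54*, 48–60.

Pym, J. S. (1969). The linking of sets in graphs. *Journal of the London Mathematical Society*, *44*, 542–550.

Reed, B., Robertson, N., Seymour, P., & Thomas, R. (1996). Packing directed circuits. *Combinatorica*, *16*, 535–554.

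Trinh, V.-G., Benhamou, B., Soliman, S., & Fages, F. (2025). On the Boolean network theory of Datalog$^\neg$. arXiv:2504.15417.
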